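# How Much Can Deletion Ordering Recover? From Shared Affine Updates to Scale-Free Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ deletion requests are served one at a time, the value of choosing their order is the gap between a random order and the best one. Wang et al. (2026) approximate this gap efficiently under a non-degeneracy assumption. We ask how much can be recovered without that assumption, for shared affine updates with a fixed contraction bound and squared terminal distance. The answer depends on the degree $m$ of the minimal polynomial of the shared linear part. Suffix-conditioned assignment recovers any fixed fraction below one in time $k^{O(m+\log k)}$. Assuming randomized Gap-ETH, and for $m$ at most a small power of $k$, this exponent is optimal up to a constant factor, and no polynomial-time algorithm beats random search by more than a constant factor on either of two classes. For gradient steps, $k^5$ random orders recover a $1/(42k)$ fraction of the gap, while $8/k$ requires time $k^{\Omega(m)}$. For general contractions with $m\ge3$, the best fraction attainable in time $k^q$ is $\Theta(q/(k(m+\log k)))$, for $q$ between a constant and a small multiple of $m+\log k$. When $m$ is unrestricted, recovering a $k^{-2+\varepsilon}$ fraction is NP-hard.

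## 1 Introduction

An unlearning policy that serves deletion requests in sequence produces a model that depends on their order. Wang et al. (2026) study the resulting objective on permutations, the squared distance from the final model to a retrained reference. They measure errors against the gap $\Delta$ between the average and the optimum. This is the natural scale, because a random order costs nothing to select.

Their sharpest approximation result concerns updates $U_i(w)=Mw+b_i$ with $\|M\|\le\rho<1$ and $\|b_i\|\le B$. Enumerating the last $L$ requests and assigning the others gives regret $O(B^2\rho^{2L})$. To compare this with $\Delta$, their Corollary 5 assumes that the gain from choosing only the last request stays bounded away from zero. Constant depth then suffices, so nearly all of the gap is recovered in polynomial time. Without the assumption, their analysis does not say whether any part of the gap can be recovered efficiently.

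We determine how far this guarantee extends. The assumption can be removed at depth $O(m+\log k)$, where $m$ is the degree of the minimal polynomial of $M$. Under Gap-ETH, the resulting running time is necessary up to the constant in its exponent. In polynomial time, no algorithm substantially improves on executing random orders and keeping the best (Table 1).

| Class of updates | Best fraction of $\Delta$ in polynomial time | Time for a fixed fraction in $(0,1)$ |
|---|---|---|
| Gradient steps ($M$ symmetric) | $\Theta(1/k)$ | $k^{\Theta(m+\log k)}$ |
| General contractions, $m\ge3$ | $\Theta\big(1/(k(m+\log k))\big)$ | $k^{\Theta(m+\log k)}$ |

**Table 1: Worst-case limits at fixed $\rho$.** Here $m\le k^c$ for a small constant $c$. The algorithms are unconditional, and the impossibility results assume Gap-ETH. In the middle column, random search attains the stated order and no polynomial-time algorithm improves it by an unbounded factor.

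**Contributions.** **(i)** We bound the error of suffix-conditioned assignment by a multiple of $\Delta$ itself, and show unconditionally that the required depth has the right order. **(ii)** We prove guarantees for random search when $m\le c\sqrt k$. **(iii)** We prove matching lower bounds for all algorithms under Gap-ETH when $m\le k^c$, and NP-hardness for larger degree.

## 2 Related Work

Wang et al. (2026) introduce the model, the suffix-conditioned family, the additive projection of request-pair interactions, and the four-order contrast. We use all four. Their hardness result concerns exact optimization with $\rho\to1$. Kubo et al. (2024) prove hardness of approaching a target by composing increasing linear functions with differing slopes. Our lower bounds keep the linear part shared and $\rho$ fixed, and concern improvement over a random order.

This measure is the advantage over a random assignment (Håstad and Venkatesh, 2004). The closest earlier algorithmic result is due to Barvinok and Stephen (2003). For a general quadratic function of a permutation matrix, polynomially many random permutations recover an $\Omega(k^{-2})$ fraction of the gap. We borrow their idea of averaging over permutations that partly agree with an optimum, together with the symmetrization of Minsky and Papert (1969). Contraction improves the guarantee by a factor of nearly $k$ when $m$ is small.

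Our extrapolation lemma is an elementary instance of the power-sum method (Turán, 1984). The Gap-ETH reductions start from the consistency graph of Feige et al. (1996), sampled in the manner of Berman and Schnitger (1992) and Chalermsook et al. (2017). That graph construction is not new. The encodings of it into contractive dynamics are ours.

## 3 Deletion Ordering on the Scale of the Gap

Fix a rational $\rho\in(0,1)$. An instance consists of rational updates $U_i(w)=Mw+b_i$, $i\in[k]$, with $\|M\|\le\rho$, an initial state $w_0$, and a reference $z_R$. The dimension is part of the input.

The *age* $t_i$ of request $i$ is the number of requests served after it. We write an order as $x=(x_0,\dots,x_{k-1})$, where $x_t$ has age $t$. With $r=M^kw_0-z_R$, the objective is
$$
J(x)=\Big\|r+\sum_{t=0}^{k-1}M^tb_{x_t}\Big\|^2. \tag{1}
$$

**Recovered fraction.** Let $\bar J$ and $J^\star$ be the mean and minimum of $J$, and let $\Delta=\bar J-J^\star$. An order *recovers a fraction $\phi$* if $J(x)\le\bar J-\phi\Delta$. An algorithm recovers $\phi$ on a class if, on every instance of the class, it returns such an order with probability at least $2/3$.

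**Suffix-conditioned error.** Consider the functions that become assignment objectives, $\text{const}+\sum_{t\ge L}C_t(x_t)$, whenever $x_0,\dots,x_{L-1}$ are fixed. Following Wang et al., $D_{\rm cond}(L)$ is $2/\Delta$ times the uniform distance from $J$ to this family.

**Degree.** An instance has *degree at most $m$* if the minimal polynomial of $M$ does. The dimension is always such a bound. We write
$$
H=m+\log_2k.
$$
A *gradient-step instance* has symmetric $M$. Then $U_i$ is a unit gradient step on the strongly convex loss $\frac12w^\top(I-M)w-b_i^\top w$, and the degree counts the distinct Hessian eigenvalues. The damped Newton rule studied by Wang et al. has scalar $M$, and so has degree one.

**Complexity assumption.** We use randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). It gives constants $\gamma,\eta\in(0,1)$ with the following property. No randomized $O(2^{\eta\ell})$-time algorithm distinguishes, with probability $2/3$, satisfiable 3-CNF formulas with $\ell$ clauses from those in which every assignment violates at least $\gamma\ell$ clauses.

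Positive constants $c,C$ depend only on $\rho,\gamma,\eta$ and may change between statements. We take $k$ sufficiently large. Upper bounds on time omit a polynomial in the input length, and lower bounds hold on inputs of length $k^{O(1)}$. Integer functions $m(k)$ and $q(k)$ are *regular* if they are computable in time $O(k)$ and satisfy $m(2k)\le2m(k)$ and $q(2k)\le3q(k)$.

## 4 Update Dynamics and the Recoverable Gap

### 4.1 Contraction localizes interactions at every scale

For $s,t\ge0$, fit the array $\langle M^sb_i,M^tb_j\rangle$, $i\ne j$, by least squares with a function of $i$ plus a function of $j$. Let $g_{st}(i,j)$ be the residual. Its row and column sums vanish, and $g_{st}(i,j)=g_{ts}(j,i)$. Expanding (1), collecting the additive terms and double-centering them gives
$$
J(x)=\bar J+\sum_th_t(x_t)+\sum_{s\ne t}g_{st}(x_s,x_t),
\qquad \sum_ih_t(i)=\sum_th_t(i)=0. \tag{2}
$$
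Let $J_L$ keep every $h_t$ and only the pair terms with $s+t<2L$. Each retained pair involves an age below $L$. Thus $J_L$ is suffix-conditioned, and at most $k^L$ assignment problems minimize it.

**Proposition 1 (Scale-free memory).**
*(a) For each $\theta\in(\rho,1)$ there is $C_0=C_0(\rho,\theta)$ such that every instance of degree at most $m$ satisfies*
$$
\|J-J_L\|_\infty\le C_0^{3m+3}\,k^4\,\theta^{2L}\,\Delta\qquad(L\ge2m). \tag{3}
$$
*Hence, for $\tau\in(0,1)$, a depth $L=O(m+\log(k/\tau))$ gives $D_{\rm cond}(L)\le\tau$ and recovers a fraction $1-\tau$ in time $k^{L+O(1)}$.*

*(b) Some instance with $M=\rho I$ has $D_{\rm cond}(L)\ge\frac12(1-\rho)^4k(k-1)\rho^{2L+2}$ for all $L\le k-4$. For $2\le m\le k-2$, some instance of degree $m$ has $D_{\rm cond}(L)\ge k(k-1)/3$ for all $L\le m-2$.*

Part (a) involves neither the size of the updates nor a lower bound on the gap. The gap controls second differences of the interactions at small ages, and the minimal polynomial carries that control to all later ages. By part (b), the worst-case depth needed for $D_{\rm cond}(L)<1$ is $\Theta(m+\log k)$. The proofs are in Appendices A.1 and A.2.

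### 4.2 Random search recovers a small fraction of the gap

Random search executes independent uniform orders and returns the best. It needs only the values of $J$.

**Proposition 2 (Random search).** *Suppose the instance has degree at most $m\le c\sqrt k$. Each statement below holds with probability at least $1-e^{-k}$.*

*(a) For any integer $2\le q\le H$, the best of $k^{q+3}$ random orders recovers a fraction $cq/(kH)$.*

*(b) If $M$ is symmetric, the best of $k^5$ random orders recovers a fraction $1/(42k)$.*

For symmetric $M$, an interaction depends only on the sum of two ages. A beneficial pair can therefore be placed in many ways, which removes the factor $H$. The proof is in Appendix A.3.

### 4.3 Gap-ETH gives matching limits for all algorithms

**Proposition 3 (Time against recovered fraction).** *Assume Gap-ETH. There are constants $c,C,\delta,q_0>0$ such that, for regular $m\le k^c$ and $q\ge q_0$, no randomized algorithm running in time $k^{\delta q}$ recovers*

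*(a) a fraction $Cq/(kH)$ on instances of degree at most $m$, if $m\ge3$ and $q\le cH$;*

*(b) a fraction $8/k$ on instances of degree at most $m$ with diagonal positive definite $M$, if $q\le m/5$;*

*(c) a fraction $C\rho^{-q}/k$ on instances with $M=\rho I$, if $q\le c\log_2k$.*

Part (a) matches Proposition 2(a) throughout its range of $q$. Part (b) shows that for gradient steps, raising the budget from a fixed polynomial to $k^{\Omega(m)}$ improves the worst-case guarantee by only a constant factor. Taking $q$ to be a large constant in (a) and (c) gives the polynomial-time limits in Table 1. Taking $q$ proportional to $H$ locates the point at which most of the gap becomes accessible.

**Corollary 4 (Time threshold).** *Assume Gap-ETH, and let $m\le k^c$ be regular. Recovering any fixed fraction in $(0,1)$ on instances of degree at most $m$ takes time $k^{\Theta(m+\log k)}$. The lower bound already holds for the fraction $k^{-1/2}$ on gradient-step instances.*

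Both results are proved in Appendix A.4.

### 4.4 Large degree makes recovery NP-hard

**Proposition 5 (Polynomial degree).** *Fix a rational $\alpha\in(0,1]$ and $\varepsilon>0$. Recovering a fraction $k^{-1-\alpha+\varepsilon}$ on instances of degree at most $k^\alpha$ is NP-hard. A randomized polynomial-time algorithm for it would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*

The exponent matches Proposition 2(a) for $\alpha<1/2$. At $\alpha=1$ it matches the guarantee of Barvinok and Stephen, which does not use contraction at all. The proof is in Appendix A.5.

## 5 Discussion and Conclusion

On the scale of the gap, the contraction factor alone does not determine the cost of ordering. The relevant memory length is $m+\log k$. Suffix-conditioned assignment at that depth recovers nearly everything. Under Gap-ETH and for $m\le k^c$, no other method achieves this with an exponent of smaller order.

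The non-degeneracy assumption of Wang et al. thus does substantial computational work. With it, polynomial time recovers almost the whole gap. Without it, polynomial time guarantees only order $1/k$ of the gap under Gap-ETH, even for scalar $M$, and random search already achieves that much.

## References

- A. Barvinok and T. Stephen. The distribution of values in the quadratic assignment problem. *Mathematics of Operations Research* 28, 2003. arXiv:math/0104229.
- P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Information and Computation* 96, 1992.
- P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. *FOCS*, 2017.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
- U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM* 43, 1996.
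- M. Halldórsson and J. Radhakrishnan. Greed is good: Approximating independent sets in sparse and bounded-degree graphs. *Algorithmica* 18, 1997.
- J. Håstad and S. Venkatesh. On the advantage over a random assignment. *Random Structures & Algorithms* 25, 2004.
- S. Kubo, K. Makino and S. Sakamoto. Composition orderings for linear functions and matrix multiplication orderings. arXiv:2402.10451, 2024.
- P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.
- T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 1965.
- P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.
- X. Wang, Z. Zhao, Y. He, X.-W. Chang and A. Smola. When is deletion ordering tractable? From update dynamics to permutation structure. arXiv:2610.01149, 2026.
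- D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.

## A Proofs and theoretical details

### A.1 Localization relative to the gap

**Lemma 6 (Contrasts).** *For distinct ages $s,s',t,t'$, every entry of $Z=g_{st}-g_{s't}-g_{st'}+g_{s't'}$ has absolute value at most $k^2\Delta$.*

*Proof.* Choose $i\ne j$ maximizing $|Z(i,j)|$. Draw $x$ uniformly subject to $x_s=i$ and $x_t=j$, and put $i'=x_{s'}$, $j'=x_{t'}$. Obtain $x',x'',x'''$ by exchanging the requests at ages $s,s'$, at ages $t,t'$, and at both pairs. Only terms of (2) with one age from each pair survive in the contrast
$$
J(x)-J(x')-J(x'')+J(x''')=2\big[Z(i,j)-Z(i',j)-Z(i,j')+Z(i',j')\big].
$$
Since $Z$ has zero row and column sums, the right side has mean
$$
2\Big[\Big(1+\frac2{k-2}\Big)Z(i,j)+\frac{Z(i,j)+Z(j,i)}{(k-2)(k-3)}\Big].
$$
By maximality the two summands do not have opposite signs, so this mean has absolute value at least $2|Z(i,j)|$.

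Each of the four orders is uniform on an event of probability $1/(k(k-1))$. The function $J-J^\star$ is nonnegative with mean $\Delta$, so its conditional mean on such an event lies in $[0,k^2\Delta]$. The left side therefore has mean at most $2k^2\Delta$ in absolute value. ∎

Set $C_0=\max\{1+2/(\theta-\rho),\,1/\theta,\,1/(1-\theta)\}$.

**Lemma 7 (Extrapolation).** *Suppose a complex sequence $e$ obeys a linear recurrence of order $m$ whose characteristic roots have modulus at most $\rho$. Then $|e(t)|\le C_0^m\theta^t\max_{u<m}|e(u)|$ for all $t\ge0$.*

*Proof.* We use induction on $m$. For $m=0$ the sequence vanishes. Otherwise let $\lambda$ be a root and put $e_{\max}=\max_{u<m}|e(u)|$. The sequence $e'(t)=e(t+1)-\lambda e(t)$ obeys a recurrence of order $m-1$, with initial values bounded by $2e_{\max}$. Hence
$$
|e(t)|=\Big|\lambda^te(0)+\sum_{u<t}\lambda^{t-1-u}e'(u)\Big|
\le e_{\max}\theta^t\Big(1+\frac{2C_0^{m-1}}{\theta-\rho}\Big)\le C_0^m\theta^te_{\max}.\qquad∎
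$$

**Proof of Proposition 1(a).** If $k\le2m+1$, every pair of distinct ages has $s+t<4m\le2L$, and $J_L=J$. Assume $k\ge2m+2$. Fix $i\ne j$, suppress them from the notation, and put
$$
e_{st}=g_{st}-g_{s+1,t}-g_{s,t+1}+g_{s+1,t+1}.
$$
The least-squares fit acts linearly on the request indices. So $g_{st}$ and $e_{st}$ obey the recurrence given by the minimal polynomial of $M$ in each age index.

Lemma 6 gives $|e_{st}|\le k^2\Delta$ for $0\le s<m$ and $m+1\le t\le2m$. Applying Lemma 7 first in $s$ and then in $t$ yields
$$
|e_{st}|\le C_0^{2m}\theta^{s+t-m-1}k^2\Delta\qquad(s\ge0,\ t\ge m+1).
$$
Since $g_{st}\to0$ as either index grows, $g_{st}=\sum_{s'\ge s,\,t'\ge t}e_{s't'}$. Thus $|g_{st}|\le C_0^{3m+3}\theta^{s+t}k^2\Delta$ when $t\ge m+1$, and by symmetry also when $s\ge m+1$.

Every discarded pair has $s+t\ge2L\ge4m$, so it meets one of these conditions. Summing over at most $k^2$ pairs proves (3). A minimizer of $J_L$ has regret at most $2\|J-J_L\|_\infty$, which gives the remaining claims. ∎

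### A.2 Realizing prescribed objectives

Fix a rational square matrix $A$ and a rational vector $\mathbf v$. A *profile* is a sequence $t\mapsto\mathbf a^\top A^t\mathbf v$ with $\mathbf a$ rational. Put $y(x)=(A^{t_1}\mathbf v,\dots,A^{t_k}\mathbf v)$. Any rational combination of terms $\chi(t_i)$ and $\chi(t_i)\psi(t_j)$, with $\chi,\psi$ profiles, has the form
$$
F(x)=\mathbf u^\top y+y^\top Qy,\qquad Q=Q^\top.
$$

**Lemma 8 (Realization).** *Given such an $F$ and a rational $\xi>0$, one can construct in polynomial time updates and a reference, with constants $c_0$ and $\epsilon>0$, such that $\|(J-c_0)/\epsilon-F\|_\infty\le\xi$. The matrix $M$ is similar to $I_k\otimes A$, and $\|M\|\le2\|A\|$. If $Q$ commutes with $I_k\otimes A$, then $M=I_k\otimes A$.*

*Proof.* Let $P=I+\frac\epsilon2Q$, and set
$$
M=P(I_k\otimes A)P^{-1},\quad b_i=P(\mathbf e_i\otimes\mathbf v),\quad w_0=0,\quad z_R=-\tfrac\epsilon2P^{-1}\mathbf u.
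$$
Then $\sum_tM^tb_{x_t}=Py$, so
$$
J=\|z_R\|^2+\|y\|^2+\epsilon F+\tfrac{\epsilon^2}4\|Qy\|^2.
$$
The term $\|y\|^2=\sum_t\|A^t\mathbf v\|^2$ does not depend on the order. Choose $\epsilon$ of polynomial bit length with $\epsilon\|Q\|\le2/3$ and $\epsilon\|Q\|^2\|y\|^2\le4\xi$. Then $P$ has condition number at most two, and the claims follow. ∎

We use two kinds of matrix $A$.

- If $A$ is $\rho/2$ times the nilpotent shift on $\mathbb Q^m$ and $\mathbf v$ is its first basis vector, every rational sequence supported on $\{0,\dots,m-1\}$ is a profile.
- If $A=\operatorname{diag}(\lambda_l)$ and $\mathbf v$ is the all-ones vector, the profiles are the combinations of the sequences $\lambda_l^t$. When $F$ uses only terms $\lambda_l^{t_i}$ and $\lambda_l^{t_i+t_j}$, the matrix $Q$ commutes with $I_k\otimes A$.

**Proof of Proposition 1(b).** The contrast of Lemma 6 vanishes on every suffix-conditioned function when all four ages are at least $L$. The uniform distance from $J$ to that family is therefore at least a quarter of the absolute contrast.

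Take $M=\rho I$, $r=0$, $b_1=b_2=\mathbf e_1$, and $b_i=\mathbf e_i$ for $i\ge3$. Then $J=\text{const}+2\rho^{t_1+t_2}$, so $\Delta\le2/(k(k-1)(1-\rho)^2)$. Moving request 1 between ages $L,L+1$ and request 2 between ages $L+2,L+3$ gives contrast $2(1-\rho)^2\rho^{2L+2}$. This proves the first bound.

For the second, use the shift to realize $F=\mathbf 1[t_1=m-2]\,\mathbf 1[t_2=m-1]$. Its gap is $1/(k(k-1))$. Moving request 1 between ages $m-2,m$ and request 2 between ages $m-1,m+1$ gives contrast one. The normalized error of $F$ is thus at least $k(k-1)/2$, and a small enough $\xi$ gives the claim. ∎

### A.3 Random search

We prove Proposition 2, taking $q=2$ in part (b). By (3), choose $L$ with $H\le L\le CH$ and $\|J-J_L\|_\infty\le\Delta/k^3$. Put $n=2L$. The assumption $m\le c\sqrt k$ ensures $n\le\sqrt k/2$. All pair terms of $J_L$ involve ages below $n$. Define
$$
\mu=\max\{\bar J-\mathbb E[J_L\mid E]:\ \Pr(E)\ge k^{-q}/2\},
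$$
where $E$ ranges over sets of orders. We bound $\mu$ from below.

The zero-sum conditions in (2) give $\mathbb EJ_L=\bar J$ and $\mathbb E[J_L\mid x_t=i]=\bar J+\frac k{k-1}h_t(i)$. Hence
$$
h_t(i)\ge-\mu\qquad\text{for all }t,i. \tag{4}
$$

**Partial placements.** Let $x^\star$ minimize $J$, and let $X=\{x^\star_t:t<n\}$. A *placement* $a$ is a set of pairs $(t,i)$ with $t<n$ and $i\in X$, in which no age or request is repeated. Let $E_a$ be the event that $x_t=i$ for all $(t,i)\in a$, and that every other age below $n$ holds a request outside $X$. These events are disjoint, and
$$
\Pr(E_a)\ge k^{-|a|}\prod_{u<n-|a|}\Big(1-\frac n{k-u}\Big)\ge\tfrac12k^{-|a|}.
$$
Put $f(a)=\mathbb E[J_L\mid E_a]-\bar J+\mu$, and write $f_{t,i}=f(\{(t,i)\})$.

The function $J_L-\bar J+\mu$ has mean $\mu$. Its conditional mean is nonnegative on every event of probability at least $k^{-q}/2$. Apply this to each $E_a$ with $|a|\le q$, to the complement of $E_\emptyset$, and to the complement of $\bigcup_{|a|=1}E_a$. This gives
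$$
f(a)\ge0\ \ (|a|\le q),\qquad f(\emptyset)\le2\mu,\qquad\sum_{t<n,\,i\in X}f_{t,i}\le2k\mu. \tag{5}
$$

**Quadratic expansion.** Label each age $t<n$ by $z_t=i$ if $(t,i)\in a$, and by $z_t=\circ$ otherwise. An argument $\circ$ denotes averaging over requests outside $X$, taken distinct when there are two. Given $E_a$, a retained pair term has mean $g_{st}(z_s,z_t)$. The term $h_t(x_t)$ has mean $h_t(z_t)$ if $t<n$, and mean $-\frac1{k-n}\sum_{s<n}h_t(z_s)$ if $t\ge n$.

Thus $f$ is a sum of functions of at most two labels, and
$$
f(a)=f(\emptyset)+\sum_{(t,i)\in a}\big(f_{t,i}-f(\emptyset)\big)+\sum_{\{(s,i),(t,j)\}\subseteq a}\sigma_{st}(i,j). \tag{6}
$$
Here $\sigma_{st}=0$ for $s+t\ge n$, and otherwise
$$
\sigma_{st}(i,j)=2\big[g_{st}(i,j)-g_{st}(i,\circ)-g_{st}(\circ,j)+g_{st}(\circ,\circ)\big].
$$

**The remaining ages.** Let $a^\star=\{(t,x^\star_t):t<n\}$. On $E_{a^\star}$, only the terms $h_t$ with $t\ge n$ vary. By (4), each has conditional mean at most $n\mu/(k-n)$, and each is at least $-\mu$ at $x^\star$. So $\mathbb E[J_L\mid E_{a^\star}]-J_L(x^\star)\le k\mu$, and
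$$
(1-k^{-3})\Delta\le\bar J-J_L(x^\star)\le(k+1)\mu-f(a^\star). \tag{7}
$$

**General $M$.** Let $p(j)$ be the mean of $f$ over the $j$-element subsets of $a^\star$. By (6), $p$ is a polynomial of degree at most two. By (5), $p(0)\ge0$, $p(q)\ge0$, and $p(1)\le2k\mu/n$. Interpolation at $0,1,q$ gives
$$
f(a^\star)=\frac{(n-1)(n-q)}q\,p(0)-\frac{n(n-q)}{q-1}\,p(1)+\frac{n(n-1)}{q(q-1)}\,p(q)\ge-2k\mu\,\frac{n-q}{q-1}.
$$
The right side of (7) is then at most $2k\mu(n-1)/(q-1)\le4k\mu n/q$. Hence $\mu\ge q\Delta/(5kn)$.

**Symmetric $M$.** Now $\sigma_{st}$ depends only on $v=s+t$, and we write it as $\sigma_v$. For $1\le v<n$, let
$$
I_v=\{s:\lfloor v/3\rfloor\le s\le\lceil2v/3\rceil,\ 2s\ne v\}.
$$
This set has at least $v/3$ elements and is invariant under $s\mapsto v-s$. Applying (5) and (6) to the placement $\{(s,i),(v-s,j)\}$ gives $\sigma_v(i,j)\ge-f_{s,i}-f_{v-s,j}$. Averaging over $s\in I_v$ gives
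$$
\sigma_v(i,j)\ge-\frac3v\sum_{s\in I_v}(f_{s,i}+f_{s,j}).
$$
For fixed $v$, each request of $X$ lies in at most one pair of $a^\star$ with age sum $v$. Moreover, $s\in I_v$ implies $\max(s,1)\le v\le3s+2$, and the sum of $1/v$ over that range is less than three.

The pair terms in $f(a^\star)$ therefore total at least $-9\sum_{s,i}f_{s,i}\ge-18k\mu$. The other terms total at least $-2n\mu$. By (7), $(1-k^{-3})\Delta\le20k\mu$, so $\mu\ge\Delta/(21k)$.

**Sampling.** In both cases $\mu\ge\phi\Delta$, with $\phi=q/(5kn)$ or $\phi=1/(21k)$, and $\phi\ge\frac45k^{-3/2}$. On an event attaining $\mu$, the gain $\bar J-J$ has mean at least $(\phi-k^{-3})\Delta$ and never exceeds $\Delta$. It is therefore at least $\phi\Delta/2$ with conditional probability at least $\phi/2-k^{-3}\ge2k^{-2}$.

One uniform order thus recovers $\phi/2$ with probability at least $k^{-q-2}$. All of $k^{q+3}$ independent orders fail with probability at most $e^{-k}$. ∎

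### A.4 Lower bounds under Gap-ETH

**From recovery to a negative value.** Suppose
$$
\mathbb EF\le\beta,\qquad\min F\le-\Gamma,\qquad0<2\beta\le\Gamma, \tag{8}
$$
and an instance realizes $F$ with error $\beta/4$. An order recovering $\phi=2\beta/\Gamma$ then satisfies
$$
F(x)\le(1-\phi)\mathbb EF+\phi\min F+\beta/2\le-\beta/2<0. \tag{9}
$$
We will build objectives that obey (8) for satisfiable formulas, and that are nonnegative with high probability for formulas far from satisfiable.

**The graph.** Given a formula with $\ell$ clauses, let $k$ be the least power of two with $q(k)\log_2k\ge240\ell/\gamma$. Regularity gives $q\log_2k\le1440\ell/\gamma$. Take $c\le\gamma/40$, and let $n\le k^c$ be specified below.

Draw $n$ lists, each of $N=\lfloor\frac1{20}\log_2k\rfloor$ independent uniform clauses. A vertex $v$ of $G$ consists of a list index $p_v\in[n]$ and an assignment to that list's variables satisfying all its clauses. Two distinct vertices are adjacent when their assignments are consistent. There are at most $n8^N\le k^{1/4}$ vertices, and vertices from the same list are non-adjacent.

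If the formula is satisfiable, $G$ has a clique with one vertex from each list. Suppose instead that every assignment violates $\gamma\ell$ clauses. A $q$-clique would give an assignment satisfying $q$ entire lists. Our parameters ensure $\ln n\le\gamma N/2$ and $\gamma qN/2\ge3\ell$. A union bound shows that a $q$-clique exists with probability at most
$$
2^{3\ell}n^qe^{-\gamma qN}\le(2/e)^{3\ell}.
$$

For a vertex set $S$, let $\bar e(S)$ count its non-adjacent pairs. Deleting one endpoint of each such pair leaves a clique. So if $G$ has no $q$-clique,
$$
|S|-\bar e(S)\le q-1. \tag{10}
$$

**The requests.** We create one request per vertex and one special request $\star$. Filler requests, which do not appear in $F$, bring the total to $k$. In the satisfiable case, the *planted order* gives $\star$ age zero and gives each clique vertex $v$ age $p_v$. All other vertices receive ages at least $k/2$. Sums over $u\not\sim v$ below range over unordered non-adjacent pairs of distinct vertices.

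**Construction for part (a).** We need $\mathbf 1[t=0]$ to be a profile, together with profiles $\psi\ge0$ and $\chi_1,\dots,\chi_n\ge-1$ such that:

1. $\chi_p(p)=-1$, and $\psi(t)\ge1$ for $t\le n$;
2. $|\chi_p(t)|\le2\cdot2^{n-t}$ and $\psi(t)\le2^{n-t}$ for $t>n$;
3. $\sum_t\max\{\chi_p(t),0\}\le k^{1/8}$ and $\sum_t\psi(t)\le k^{1/8}$.

The shift of degree $m$ supplies these with $n=m-1$, $\chi_p(t)=-\mathbf 1[t=p]$, and $\psi(t)=\mathbf 1[t\le n]$. Alternatively, let $\lambda=\rho/2$ and $A=\operatorname{diag}(0,\lambda,\lambda^2)$, which has degree three. Take the largest $n$ with $\lambda^{-2n}\le k^{1/10}$, and set
$$
\chi_p(t)=(\lambda^{t-p}-1)^2-1,\qquad\psi(t)=\lambda^{t-n}.
$$
Properties 2 and 3 follow from $\lambda\le1/2$ and geometric sums. We use whichever choice has larger $n$. Then $n=\Omega(H)$, so $q+2\le n/2$ when $c$ is small enough. Define
$$
F=\mathbf 1[t_\star=0]\Big(q+1+\sum_v\chi_{p_v}(t_v)\Big)+\sum_{u\not\sim v}\psi(t_u)\psi(t_v).
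$$

Suppose $G$ has no $q$-clique. If $t_\star\ne0$, then $F\ge0$. Otherwise let $S$ contain the vertices of age at most $n$. The other vertices have distinct ages, so their $\chi$ terms total at least $-2$. Hence $F\ge q-1-|S|+\bar e(S)\ge0$ by (10).

In the planted order, the terms involving ages at least $k/2$ total at most one. So $F\le q+2-n\le-n/2$. By property 3,
$$
\mathbb EF\le\frac{q+1}k+\frac{k^{3/8}+k^{3/4}}{k(k-1)}\le\frac{q+2}k.
$$
Thus (8) holds with $2\beta/\Gamma=4(q+2)/(kn)\le Cq/(kH)$.

**Construction for part (b).** Take $n=2q$, so that $m':=2n+1\le m$. Define
$$
\begin{aligned}
F={}&q\,\mathbf 1[t_\star=0]+\mathbf 1[1\le t_\star\le n]-\sum_v\mathbf 1[t_\star+t_v=p_v]\\
&+\sum_{\{u,v\}}\Big(\mathbf 1[t_u+t_v\le2n]-\mathbf 1[u\sim v]\,\mathbf 1[t_u+t_v=p_u+p_v]\Big).
\end{aligned}
$$
Each summand in the last line is zero or one. Suppose $G$ has no $q$-clique, and let $S=\{v:t_\star+t_v=p_v\}$. There are three cases.

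- If $t_\star>n$, then $S$ is empty and $F\ge0$.
- If $1\le t_\star\le n$, each pair in $S$ has age sum $p_u+p_v-2t_\star$ and contributes one. So $F\ge1-|S|+\binom{|S|}2\ge0$.
- If $t_\star=0$, then $F\ge q-|S|+\bar e(S)>0$ by (10).

The planted order has $F=-q$. Dropping the negative terms gives
$$
\mathbb EF\le\frac{3q}k+\frac{k^{1/2}(2n+1)^2}{k(k-1)}\le\frac{4q}k.
$$
Thus (8) holds with $2\beta/\Gamma=8/k$.

It remains to realize $F$ with a diagonal matrix. Let $\lambda_l=l\zeta$ for $l=1,\dots,m'$. For $0\le p<m'$, Vandermonde interpolation gives a combination $\iota_p(t)$ of the sequences $l^t$ that equals $\mathbf 1[t=p]$ for $0\le t<m'$. The sequence $\zeta^{t-p}\iota_p(t)$ is a combination of the $\lambda_l^t$ and has the same first $m'$ values. For $m'\le t\le2k$, its absolute value is at most $\zeta\,2^{k^{O(1)}}$.

Every term of $F$ is a function, supported below $m'$, of one age or of a sum of two ages. So a positive $\zeta\le\rho/m'$ of polynomial bit length approximates $F$ within $\beta/8$ by terms $\lambda_l^{t_i}$ and $\lambda_l^{t_i+t_j}$. Lemma 8 with $\xi=\beta/8$ gives a diagonal positive definite $M$ of degree $m'$, with $\|M\|\le\rho$.

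**Construction for part (c).** Take $n=2q$ and $A=(\rho)$. Choose $c$ so that $\rho^{-q}\le k^{1/4}$. Define
$$
F=\rho^{t_\star}\Big(\frac1{1-\rho}-\rho^{t_\star}-\sum_v\rho^{t_v}-\rho^q\Big)+\rho^{-q}\sum_{u\not\sim v}\rho^{t_u+t_v}.
$$
Lemma 8 realizes this with $M=\rho I$. Call an integer $t\ge0$ *free* if it is not the age of $\star$ or of a vertex. The expression in parentheses equals $\sum_{t\text{ free}}\rho^t-\rho^q$.

Suppose $G$ has no $q$-clique. If some $t\le q$ is free, then $F\ge0$. Otherwise at least $q$ vertices have age at most $q$, and two of them are non-adjacent. That pair contributes at least $\rho^q$, while the first term is at least $-\rho^q$. Again $F\ge0$.

In the planted order no $t\le2q$ is free. For $q_0$ and $k$ large,
$$
F\le\frac{\rho^{2q+1}}{1-\rho}-\rho^q+k^{3/4}\rho^{k/2}\le-\frac{\rho^q}4.
$$
Each of the two terms of $F$ has mean at most $1/(k(1-\rho)^2)$. Thus (8) holds with $2\beta/\Gamma=16\rho^{-q}/(k(1-\rho)^2)$.

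**Proof of Proposition 3.** Build the appropriate instance, run the supposed algorithm for $k^{\delta q}$ steps, and accept if it returns an order with $F<0$. By (9), satisfiable formulas are accepted with probability at least $2/3$. Formulas far from satisfiable are accepted with probability at most $(2/e)^{3\ell}$.

The construction takes time $k^{O(1)}$, with an exponent independent of $m$ and $q$. The total time is therefore
$$
k^{O(1)}+k^{\delta q}\le2^{O(\ell/(\gamma q_0))}+2^{1440\,\delta\ell/\gamma}.
$$
This is $O(2^{\eta\ell})$ for large $q_0$ and small $\delta$, contradicting Gap-ETH. ∎

**Proof of Corollary 4.** The upper bound is Proposition 1(a). For the lower bound, take $q=\lfloor c'H\rfloor$ with $c'>0$ small. This function is regular for large $k$. The reduction uses construction (b) when $m\ge H/2$, and construction (c) otherwise, in which case $\log_2k>H/2$. For small enough $c'$, the corresponding condition on $q$ holds and $2\beta/\Gamma\le k^{-1/2}$. Both constructions give gradient-step instances of degree at most $m$. ∎

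### A.5 NP-hardness at polynomial degree

We use two published facts. For each $\nu>0$, approximating the maximum clique of an $N$-vertex graph within $N^{1-\nu}$ is NP-hard (Zuckerman, 2007). In a vertex set $S\ne\emptyset$, a greedy algorithm finds a clique of size at least $|S|^2/(|S|+2\bar e(S))$; this is the algorithmic form of Turán's bound (Halldórsson and Radhakrishnan, 1997). The objective below follows the quadratic formulation of clique by Motzkin and Straus (1965).

**Proof of Proposition 5.** Fix a rational $0<\nu\le\min\{\varepsilon,1\}/4$. Let $G$ have vertices $0,\dots,N-1$, and put $k=\lceil(2N)^{1/\alpha}\rceil$ and $\kappa=\lceil N^\nu\rceil$. Create one request per vertex and $k-N$ fillers. With $S=\{v:t_v=v\}$, define
$$
F=\kappa\big(|S|+2\bar e(S)\big)-|S|^2.
$$
This is quadratic in the indicators $\mathbf 1[t_v=v]$. Lemma 8 therefore realizes it with the shift of degree $N\le k^\alpha$. Since $\mathbb E|S|=N/k$ and $\mathbb E[2\bar e(S)]\le N/k$, we may take $\beta=2\kappa N/k$.

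Suppose the clique number $\omega$ is at least $N^{1-\nu}$. Give each vertex $v$ of a maximum clique age $v$, and derange the other requests, so that $S$ is exactly that clique. Then $F=\omega(\kappa-\omega)\le-N^{2-2\nu}/2$ for large $N$. So (8) holds with
$$
2\beta/\Gamma\le16N^{3\nu-1}/k\le k^{-1-\alpha+\varepsilon}.
$$
By (9), an order recovering this fraction has $F<0$. The greedy algorithm then finds a clique in $S$ of size greater than $\kappa\ge N^\nu$.

If instead $\omega<N^{1-\nu}$, a single vertex is already within a factor $N^{1-\nu}$ of optimal. Returning the better of the two candidates approximates maximum clique within $N^{1-\nu}$. ∎

## B Limitations and Scope

All results are worst-case statements about shared affine updates and squared terminal distance. They make no claim about nonlinear policies or typical instances, and we report no experiments. The hard instances have dimension growing with $k$, and their gap can be very small compared with the updates. They are therefore consistent with the additive bounds of Wang et al. The diagonal instances in Proposition 3(b) have eigenvalues far below $\rho$, whereas those in part (c) have $M=\rho I$ exactly.

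The constants in the time exponents are not determined. The Gap-ETH bounds require $m\le k^c$, and the exponent in Proposition 5 is not matched for $1/2\le\alpha<1$. We also leave open the exact polynomial-time fraction for non-symmetric $M$ of degree two, and the full trade-off for gradient steps when $m\ll q\ll\log k$.
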